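# A SHORT PROOF OF MULTICATEGORY FISHER CONSISTENCY FOR CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

A loss is Fisher-consistent when minimizing its expected value recovers the Bayes rule. Zou, Zhu and Hastie showed that a nonnegative loss with positive second derivative and negative slope at zero has this property for any number of classes, and that the optimal margin vector determines the class probabilities. In this paper we prove their theorem, including existence and uniqueness of the minimizer, in two short paragraphs. The proof uses no second derivative, no inverse function and no case distinction. The same argument handles their linearized losses, for which the uniqueness claim needs a qualification, and identifies exactly which differentiable convex losses are universally Fisher-consistent.

**1. Introduction.** Margin-based classifiers replace the misclassification error by a loss that is easier to minimize. Fisher consistency [Lin (2004)] asks that this replacement leave the optimal decision unchanged. For two classes and a convex loss, the decisive condition is a negative derivative at zero [Bartlett, Jordan and McAuliffe (2006)]. For more classes the answer depends on how the loss is extended, as shown by Lee, Lin and Wahba (2004), Zhang (2004) and Tewari and Bartlett (2007). Zou, Zhu and Hastie (2008), hereafter ZZH, gave each class a margin, required the margins to sum to zero, and applied a binary loss $\phi$ to the margin of the true class. Their main theorem establishes Fisher consistency when $\phi'(0)<0$ and $\phi''>0$, and it underlies their two boosting algorithms.

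ZZH proved this theorem by constructing the minimizer. They inverted $\phi'$, obtained a scalar equation for a Lagrange multiplier, bracketed its root in two cases and checked a Hessian. Later work treated particular families of losses [Zhang and Liu (2013), Wang and Zou (2019)] and calibration in a more general framework [Wang and Scott (2024)]. The shortest related arguments we know come from the angle-based approach of Zhang and Liu (2014); see Yang, Guo and Chang (2020) for a cost-sensitive version. There the margins are ordered by perturbing two of them to reach a contradiction, and the probabilities are recovered by a separate differentiation. These arguments take a minimizer as given. They also assume $\phi'<0$ everywhere, which excludes the least squares loss. Thus they give only part of the theorem of ZZH.

In this paper we obtain the whole theorem from two facts about numbers that sum to zero. If they are bounded below, they are bounded above; this gives a minimizer. One of them is nonpositive; this gives the sign of the multiplier. Nothing else about the multiplier is needed, so its equation never has to be solved. A single differentiation then yields both the ordering of the margins and the probability formula.

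Section 2 recalls the definitions. Section 3 states the results and examines the standard losses, and Section 4 concludes. All proofs are in the Appendix, and they rely only on elementary calculus and convexity.

**2. Review of multicategory Fisher-consistent losses.** Let the label $y$ take values in $\{1,\ldots,m\}$, $m\ge2$. Fisher consistency is a pointwise property, so we fix a feature vector $\mathbf x$ and write $p_j=p(y=j|\mathbf x)$. As in ZZH, a *loss* is a nonnegative function $\phi$ on the real line. We take all $p_j>0$; Remark 1 explains why the theorem requires this.

DEFINITION 1 (ZZH). A *margin vector* is a vector $f\in\mathbb R^m$ with $\sum_j f_j=0$. Its risk is

$$R(f)=\sum_{j=1}^m p_j\phi(f_j). \tag{2.1}$$

The loss $\phi$ is *Fisher-consistent* for $m$ classes if, for every $p$ with a unique largest entry, the problem

$$\text{minimize } R(f)\quad\text{over all margin vectors } f \tag{2.2}$$

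has exactly one solution $\hat f$, and

$$\arg\max_j \hat f_j=\arg\max_j p_j. \tag{2.3}$$

It is *universally Fisher-consistent* if this holds for all $m\ge 2$.

REMARK 1. Positivity of the $p_j$ is implicit in ZZH, whose proof divides by them. It is also forced by their conclusion, since the right-hand side of the inversion formula (3.2) below is never zero. Hence no valid case of their theorem is lost. Section 3.1 describes what happens when a probability vanishes.

**3. Fisher consistency of convex losses.** We begin with the main theorem. Since $\phi''>0$ implies strict convexity, the following statement contains Theorem 1 of ZZH.

THEOREM 1. *Suppose the loss $\phi$ is differentiable and strictly convex, with $\phi'(0)<0$. For every $m\geq2$ and every positive probability vector $p$, problem (2.2) has exactly one solution $\hat f$. For all $j$ and $k$ it satisfies*

$$\hat f_j>\hat f_k\iff p_j>p_k \tag{3.1}$$

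*and*

$$p_j=\frac{1/\phi'(\hat f_j)}{\sum_{l=1}^m 1/\phi'(\hat f_l)}. \tag{3.2}$$

*In particular, $\phi$ is universally Fisher-consistent.*

REMARK 2. The tools in the proof are standard, and the simplification lies in how little is asked of them. Minimizing over a compact sublevel set is a textbook device. The tangent line at zero is used in the binary theory of Bartlett, Jordan and McAuliffe (2006). Comparing two margins through a first-order condition goes back at least to Zhang (2004) and is the basis of the angle-based arguments. The closest precedent is the proof of Theorem 2 in ZZH, which also differentiates at a minimizer. That proof infers existence from convexity and a lower bound, which alone do not suffice, and it returns to the inverse of the derivative to locate the multiplier. The two facts in the Introduction replace these steps.

ZZH also considered *linearized* losses. Given $\phi$ as in Theorem 1, let $t_1>0$ be the zero of $\phi'$, with $t_1=\infty$ if there is none, and choose $t_2\in[-\infty,0)$. The linearized loss $\zeta$ agrees with $\phi$ on $(t_2,t_1)$ and follows the tangent line beyond each finite endpoint. It is nonnegative, differentiable and convex, and $\zeta'(0)<0$. Our proof extends to it, and to every other loss with these properties.

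THEOREM 2. *Suppose a loss is differentiable and convex, with negative derivative at zero, and $p$ has a unique largest entry. Then (2.2) has a solution, and every solution satisfies (2.3) and (3.2). The solution is unique in each of the following cases:*

(a) *the derivative of the loss takes no negative value twice;*

(b) *the loss is a linearized loss $\zeta$, and $p$ has a unique smallest entry.*

Theorem 2 of ZZH asserts uniqueness for $\zeta$ without the condition on the smallest entry, although its proof assumes that condition. The next result shows that the condition cannot simply be dropped for any finite $t_2$. It also shows that our argument reaches every differentiable convex loss that is universally Fisher-consistent.

THEOREM 3. *A differentiable convex loss $\phi$ is universally Fisher-consistent if and only if $\phi'(0)<0$ and $\phi'$ takes no negative value twice.*

The standard losses illustrate the role of each assumption.

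3.1. *Exponential loss.* For $\phi(t)=e^{-t}$, formula (3.2) says that $p_j$ is proportional to $e^{\hat f_j}$. This loss also shows why the probabilities must be positive. For any loss in Theorem 1, a class of probability zero absorbs the constraint at no cost. The solutions of (2.2) are then the margin vectors in which $f_j$ minimizes $\phi$ whenever $p_j>0$. If $\phi$ has no minimizer, as here, there is no solution. If it has one, then $\phi'$ vanishes there and (3.2) is undefined. Tewari and Bartlett (2007) noted a related failure of the exponential loss under the sum-to-zero constraint.

3.2. *Logit loss.* For $\phi(t)=\log(1+e^{-t})$, formula (3.2) says that $p_j$ is proportional to $1+e^{\hat f_j}$. Here one sees the advantage of not inverting $\phi'$. The multiplier equation of ZZH becomes

$$\sum_{j=1}^m\log(p_j/\lambda-1)=0,$$

whose left-hand side is defined only for $0<\lambda<\min_j p_j$. Their proof brackets the root by evaluating at $\lambda=-\phi'(0)=1/2$, which lies outside this interval for every $p$. One can repair that step by studying the endpoints of the range of $\phi'$. Our proof has no such step.

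3.3. *Least squares loss and its linearizations.* The loss $(1-t)^2$ is not monotone, but Theorem 1 applies to it directly. The squared hinge loss $(1-t)_+^2$ falls under Theorem 2(a).

The modified Huber loss $\zeta$ equals $-4t$ for $t\le-1$ and $(1-t)_+^2$ for $t>-1$. It falls under Theorem 2(b). To see the effect of a tie for the smallest probability, take

$$p=\tfrac1{34}(16,8,8,1,1),\qquad f=\left(\tfrac78,\ \tfrac34,\ \tfrac34,\ -\tfrac{19}{16}+s,\ -\tfrac{19}{16}-s\right),\qquad |s|\le\tfrac3{16}.$$

Each such $f$ is a margin vector with $p_j\zeta'(f_j)=-2/17$ for all $j$. It is therefore a stationary point of the convex risk on the space of margin vectors, and hence a minimizer. Uniqueness fails, although all these minimizers give the correct class and the correct probabilities.

**4. Conclusion.** We have derived the Fisher-consistency theorem of ZZH from one tangent-line bound and one first-order condition. The sum-to-zero constraint supplies both the compactness and the sign of the multiplier, so the minimizer need not be constructed. The argument requires only a first derivative, and it extends to the linearized losses once ties for the least probable class are taken into account.

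## APPENDIX: PROOFS

PROOF OF THEOREM 1. If a margin vector $f$ has $R(f)\le R(0)$, then the tangent line at zero and $\phi\ge0$ give

$$p_j\phi'(0)f_j\le p_j\phi(f_j)\le R(0)\qquad\text{for all } j.$$

Since $p_j\phi'(0)<0$, the coordinates of these vectors are bounded below, and hence also above, because they sum to zero. The continuous function $R$ thus has a nonempty compact sublevel set, so it has a minimizer $\hat f$. By strict convexity there is only one.

Adding $t$ to $\hat f_j$ and subtracting it from $\hat f_k$ preserves the constraint, so differentiating $R$ at $t=0$ gives $p_j\phi'(\hat f_j)=p_k\phi'(\hat f_k)$. Call this common value $-\lambda$. Some $\hat f_k$ is nonpositive, and for it $\phi'(\hat f_k)\le\phi'(0)<0$. Hence

$$\phi'(\hat f_j)=-\lambda/p_j\quad\text{for all } j,\qquad\text{with }\lambda>0. \tag{A.1}$$

The left-hand side is strictly increasing in $\hat f_j$ and the right-hand side is strictly increasing in $p_j$, which gives (3.1). Also, $p_j$ is proportional to $1/\phi'(\hat f_j)$ and $\sum_jp_j=1$, which gives (3.2). $\square$

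PROOF OF THEOREM 2. Write $\phi$ for the loss. The preceding proof obtained existence, (A.1) and (3.2) without strict convexity. If $p_j>p_k$, then (A.1) gives $\phi'(\hat f_j)>\phi'(\hat f_k)$, so $\hat f_j>\hat f_k$ because $\phi'$ is nondecreasing. This proves (2.3).

For uniqueness we compare multipliers, as ZZH do. Let $f$ and $g$ be solutions, with constants $\lambda\geq\mu$ in (A.1). If $\lambda>\mu$, then $f_j<g_j$ for all $j$, which is impossible since both vectors sum to zero. Hence

$$\phi'(f_j)=\phi'(g_j)=-\lambda/p_j<0\qquad\text{for all } j.$$

In case (a) it follows that $f=g$. In case (b), the only negative value that the derivative can take twice is its minimum. So $f_j\ne g_j$ forces $p_j$ to be the smallest entry of $p$. The two vectors then differ in at most one coordinate and have the same sum, so they are equal. $\square$

PROOF OF THEOREM 3. Sufficiency is Theorem 2(a). Conversely, let $\phi$ be universally Fisher-consistent. For $m=2$ and $p_1>p_2$, the convex function $p_1\phi(t)+p_2\phi(-t)$ has a unique minimizer, which is positive. Its derivative at zero, $(p_1-p_2)\phi'(0)$, is therefore negative, so $\phi'(0)<0$.

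Now suppose $\phi'(a)=\phi'(b)<0$ with $a\ne b$. The derivative of a differentiable convex function is continuous, and $\sup\phi'\ge0$ because $\phi\ge0$. So there is a $c$ with

$$\max\{\phi'(a),\phi'(0)\}<\phi'(c)<0.$$

Put $d=-(a+b+c)/n$, with $n$ so large that $\phi'(d)<\phi'(c)$. Then $f=(a,b,c,d,\ldots,d)$ is a margin vector for $m=n+3$ classes. Define $p$ from $f$ by (3.2). All entries of $p$ are positive, and $p_3$ is the unique largest. Since $p_j\phi'(f_j)$ does not depend on $j$, the vector $f$ is stationary for the convex problem (2.2) and so solves it. But $p_1=p_2$, so exchanging $a$ and $b$ gives a second solution, a contradiction. $\square$
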